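# Beyond the Lot-Sizing Network: The Complexity of Approximation Schemes for Monotone-Cost Flows on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-item capacitated lot-sizing is a flow problem on a fan, and it has a fully polynomial approximation scheme for arbitrary monotone costs. We ask on which other networks this remains true when supplies and demands are arbitrary. Assuming the Exponential Time Hypothesis (ETH), we answer the question for every minor-closed class of graphs: such a scheme exists exactly when the class omits some $K_{2,n}$, some crossed ladder and some closed ladder. The first two families make the problem NP-hard with polynomially bounded costs. Every class that omits a member of both has an integer *depth* $k\ge0$, defined by nested closed ladders, and an approximation scheme with running time $(m/\epsilon)^{O(\log^k m)}$ times a polynomial in the input size, where $m$ is the number of edges. Under ETH the order of this exponent is optimal for $k=1$, and optimal up to a factor $(\log\log m)^{k-1}$ for larger $k$.

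*Subject classification:* Analysis of algorithms: approximation schemes, conditional lower bounds. Networks/graphs: nonconvex flows, excluded minors. Inventory/production: capacitated lot-sizing.

A production plan for one item is a flow in a network that consists of a path of periods and a source joined to every period. Such a graph is called a fan. Van Hoesel and Wagelmans (1997) gave a fully polynomial approximation scheme (FPTAS) for this problem with capacities, monotone holding costs, and concave production and backlogging costs. They suggested that related network problems might yield to a similar approach.

Much of the later work has widened the class of costs and data. Chubanov, Kovalyov and Pesch (2006) showed that monotonicity alone suffices, Chubanov and Pesch (2012) allowed supplies as well as demands, and Halman et al. (2014) developed a framework for dynamic programs with a one-dimensional state. Paul and Williamson (2020) carried the method over to facility location with Monge costs.

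Less is known about the role of the network. With one source and one sink, there are schemes for fixed-charge problems on series-parallel graphs (Krumke et al. 1999) and outerplanar graphs (Carr et al. 2000). With two sources, fixed-charge transportation has no FPTAS unless P = NP (see Chen, Li and Liang 2025). Ahmed et al. (2016) classify the exact complexity of concave-cost flows on grids. We know of no work that asks which networks share the approximability of the fan.

We settle this question, under ETH, for all minor-closed classes. Between the classes with an FPTAS and the NP-hard ones there is a quasi-polynomial range, and a small inventory model already lies in it. Suppose that two depots face demands and returns and can transship stock in every period. If the total initial stock is given, there is an FPTAS. If this one number is also a decision, then time $(T/\epsilon)^{O(\log T)}$ times a polynomial suffices for $T$ periods, and under ETH the exponent cannot be $o(\log T)$.

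Section 1 introduces the problem and the graph families. Section 2 gives a dynamic program whose running time depends on the number of pieces of its value functions, and Section 3 bounds that number. The approximation scheme follows in Section 4; for general classes it uses a structure theorem of Ding (2017). Section 5 proves the lower bounds. Special cases and concluding remarks are in Sections 6 and 7, and two graph-theoretic proofs are in the appendix.

## 1 Problem definition

Let $G=(V,E)$ be a loopless graph with $m\ge2$ edges, possibly parallel. Each edge has a reference direction, and a negative flow runs against it. The *monotone-cost flow problem* is

$$
\begin{array}{rll}
z^*=\min & \sum_{e\in E} f_e(x_e)\\
\text{s.t.} & \text{the net inflow at } v \text{ equals } d_v, & v\in V,\\
& l_e\le x_e\le u_e,\quad x_e \text{ integer}, & e\in E.
\end{array}\tag{1}
$$

The demands $d_v$ and the bounds $l_e\le0\le u_e$ are integers written in binary. Each $f_e$ is integer valued and can be evaluated in polynomial time. It is non-increasing on $[l_e,0]$, non-decreasing on $[0,u_e]$, and zero at $0$. Feasibility can be tested by a maximum flow computation, so we assume it. Lot-sizing is the case of a fan, with production on the spokes and inventory or backlog on the path.

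A graph belongs to a class $\mathcal G$ if its underlying simple graph does. A *network* is a graph $H$ with two poles $s,t$ such that $H+st$ is 2-connected; two parallel edges count as 2-connected. A minor of $H$ with two designated vertices is *rooted* if their branch sets contain $s$ and $t$, respectively.

Besides $K_{2,n}$, we need the following graphs.

- The *crossed ladder* $X_n$ has vertices $a_0,b_0,\dots,a_n,b_n$, and all four edges between $\{a_{i-1},b_{i-1}\}$ and $\{a_i,b_i\}$ for each $i$.
- For $n\ge2$, the network $Z^0_n$ is a single edge. To form $Z^k_n$, take paths $s,a_1,\dots,a_n,t$ and $s,b_1,\dots,b_n,t$, add the edges $a_ib_i$, and replace every edge of the first path by a copy of $Z^{k-1}_n$.
- For $k\ge1$, the graph $Y^k_n$ arises from $Z^k_n$ by identifying its poles. We call $Y^1_n$ a *closed ladder*.

A minor-closed class is *tame* if it omits some $K_{2,n}$ and some $X_n$. Its *depth* is the largest $k$ such that it contains $Y^k_n$ for all $n$, or $0$ if there is no such $k$. The second path adds a common neighbour of the poles at each level of nesting, so $Z^k_n$ has a $K_{2,k}$ minor. Hence a tame class has finite depth.

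An *approximation scheme* returns, for given $\epsilon\in(0,1]$, a feasible flow of cost at most $(1+\epsilon)z^*$. We use ETH (Impagliazzo and Paturi 2001) in the form that 3-SAT with $h$ variables cannot be solved in time $2^{o(h)}$. Logarithms are binary, and constants may depend on the class.

## 2 A dynamic programming algorithm

### 2.1 Preliminaries

We combine the bottleneck bound of Van Hoesel and Wagelmans with cost rounding as in Chubanov, Kovalyov and Pesch (2006). Let $L$ be the least number for which some feasible flow has $f_e(x_e)\le L$ on all edges. It can be found by binary search and maximum flows, and $L\le z^*\le mL$. If $L=0$ we are done.

Otherwise put $\delta=\epsilon L/m$ and $B=\lfloor m^2/\epsilon\rfloor$. A flow that is optimal for the costs $\lfloor f_e/\delta\rfloor$ has rounded cost at most $B$, and true cost at most $z^*+m\delta\le(1+\epsilon)z^*$.

In Sections 2–4, functions take values in $\{0,\dots,B,\infty\}$, and sums above $B$ are replaced by $\infty$. A *valley* is a function $g$ on $\mathbb R$ whose sublevel sets $\{g\le b\}$, $b=0,\dots,B$, are nonempty compact intervals with integer ends. Each rounded cost extends to a valley, whose intervals are found by binary search. After subtracting a feasible integer flow we have the *rounded problem*: find a circulation that minimizes a sum of valleys. By flow integrality, we may allow real flows.

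A finite family of hyperplanes divides $\mathbb R^d$ into *faces*, the sets of points with a common sign vector. Its *flats* are the nonempty intersections of subfamilies, including $\mathbb R^d$. The family *describes* a function $\Phi$ if $\Phi$ is constant on each face. The *size* $\sigma(\Phi)$ is the least cardinality of such a family.

**Lemma 1** *In bounded dimension, addition, affine substitution and minimization over a variable increase the size at most polynomially. Given describing families and the values on their faces, these operations take polynomial time.*

**Proof.** The number of faces is polynomial. For a sum, unite the families, and for a substitution, pull them back. For minimization, project each face by Fourier–Motzkin elimination and collect the resulting hyperplanes. □

Repeated use of Lemma 1 creates many unnecessary hyperplanes. The next lemma removes them. Its proof uses the local cones of Nef (1978).

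**Lemma 2** *Let $\mathcal A$ and $\mathcal B$ describe $\Phi$ on $\mathbb R^d$. If every common flat of $\mathcal A$ and $\mathcal B$ is a flat of $\mathcal C$, then $\mathcal C$ describes $\Phi$. In particular, at most $d(\sigma(\Phi)+1)^d$ members of $\mathcal A$ suffice to describe $\Phi$.*

**Proof.** For a point $p$ let $\Phi_p(v)=\lim_{t\downarrow0}\Phi(p+tv)$, so that $\Phi(p+v)=\Phi_p(v)$ for small $v$. Let $L_p$ be the largest linear subspace along which $\Phi_p$ is invariant. The intersection of the members of $\mathcal A$ through $p$ lies in $p+L_p$.

Choose $q\in p+L_p$ near $p$, lying only on those members of $\mathcal A$ that contain all of $p+L_p$. Then $\Phi_q=\Phi_p$. The intersection of these members therefore contains $p+L_p$ and lies in $q+L_q=p+L_p$. So $p+L_p$ is a flat of $\mathcal A$. It is likewise a flat of $\mathcal B$, and hence of $\mathcal C$.

The face of $\mathcal C$ that contains $p$ thus lies in $p+L_p$. It follows that $\Phi$ is locally constant on every face of $\mathcal C$, and faces are convex. For the last statement, take $\mathcal B$ of minimum cardinality and keep at most $d$ members of $\mathcal A$ for each common flat. □

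### 2.2 The recursion and its complexity

The *terminals* of a set $F\subseteq E$ are the vertices that meet both $F$ and $E\setminus F$. Let $\Phi_F(y)$ be the least rounded cost of a flow on $F$ with net inflow $y_v$ at each terminal $v$, and $0$ at the other vertices. If $F$ is the disjoint union of $F_1$ and $F_2$, and vectors are padded with zeros, then

$$\Phi_F(y)=\min\{\Phi_{F_1}(y^1)+\Phi_{F_2}(y^2)\mid y^1+y^2=y\}.\tag{2}$$

A *decomposition* is a binary tree of such unions with root $E$ and single edges as leaves.

**Proposition 3** *Given a decomposition whose sets have a bounded number of terminals, the rounded problem can be solved in time polynomial in the input size, $B$, and the largest $\sigma(\Phi_F)$ over the sets of the decomposition.*

**Proof.** Let $U$ bound $\sum_e|x_e|$ whenever every edge has finite cost. Let $\mathcal H$ consist of the hyperplanes $\sum_{v\in S}y_v=c$, where $S$ is a nonempty set of terminals and $c$ is an integer with $|c|\le U$. Once a sublevel interval is fixed for each edge, the circulation theorem of Hoffman (1960) defines the attainable $y$ by inequalities of this form. So $\mathcal H$ describes $\Phi_F$.

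Evaluate (2) from the leaves upwards. At each node, Lemma 1 produces a describing family $\mathcal A$. Replace it by the members of $\mathcal H$ that contain a flat of $\mathcal A$. There are boundedly many per flat, and they describe $\Phi_F$ by Lemma 2.

Then delete hyperplanes one at a time for as long as the rest still describes $\Phi_F$. By Lemma 2, polynomially many in $\sigma(\Phi_F)$ remain, each with $O(\log U)$ bits. At the root we obtain the optimal value.

To find a solution, treat the edges in turn. For edge $e$, find a $b$ such that confining $x_e$ to its $b$-th sublevel interval, free of charge, lowers the optimum by exactly $b$. Keep this change. Any integer circulation within the final intervals is optimal. □

## 3 Three bounds on value functions

### 3.1 One variable

A *step function* is a function on $\mathbb R$ with finitely many breakpoints and closed sublevel sets. Let $\nu(\varphi)$ be the total variation of $\min\{\varphi,B+1\}$. Then

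$$\sigma(\varphi)\le\nu(\varphi)\le2(B+1)\sigma(\varphi).$$

Write $(\varphi\,\square\,g)(z)=\min_x\{\varphi(z-x)+g(x)\}$.

**Lemma 4** *Step functions satisfy $\nu(\varphi+\psi)\le\nu(\varphi)+\nu(\psi)$. If $\varphi$ is infinite outside a bounded set and $g$ is a valley, then $\nu(\varphi\,\square\,g)\le\nu(\varphi)$. If $\varphi$ is also a valley, then so is $\varphi\,\square\,g$.*

**Proof.** Total variation is subadditive and is not increased by truncation. This gives the first statement.

For a function that is infinite outside a bounded set, $\nu$ is twice the total number of components of the sublevel sets. Let $g(c)=0$. We have

$$\{\varphi\,\square\,g\le b\}=\bigcup_{a=0}^b\big(\{\varphi\le b-a\}+\{g\le a\}\big).$$

This set contains $\{\varphi\le b\}+c$. A point $y+x$ of the $a$-th term is joined to $y+c$ by a segment within that term. So the set has no more components than $\{\varphi\le b\}$, and both remaining statements follow. □

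### 3.2 Fans

Let $\alpha_0,\dots,\alpha_T$ be step functions and $g_1,\dots,g_T$ valleys. Define

$$\Psi(x,z)=\min\Big\{\sum_{t=0}^T\alpha_t(\pi_t)+\sum_{t=1}^Tg_t(\pi_t-\pi_{t-1})\ \Big|\ \pi_0=x,\ \pi_T=z\Big\}.\tag{3}$$

This is a lot-sizing cost as a function of the initial and the final stock. Let $W\ge2(B+1)+\sum_t\nu(\alpha_t)$.

**Proposition 5** *The function (3) has size $O(W^5)$.*

**Proof.** The function that is $0$ at one point and $\infty$ elsewhere has variation $2(B+1)$. Starting from it and applying Lemma 4, we see that $\Psi(x,\cdot)$ and $\Psi(\cdot,z)$ have variation at most $W$.

Call $(t,\theta)$ an *anchor* if $\theta$ is a breakpoint of $\alpha_t$. Anchors play the part of the regeneration points of Florian and Klein (1971), and there are at most $W$ of them. The least cost subject to $\pi_t=\theta$ is a function of $x$ plus a function of $z$, each with at most $W$ breakpoints. Draw the horizontal and vertical lines through all these breakpoints. There are $O(W^2)$ lines. On each open rectangle $Q$ of this grid, the least cost of a trajectory that meets an anchor is a constant $c$, possibly $\infty$.

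Suppose that $\Psi(p)<c$ at $p\in Q$, and that $p'=p+(\gamma,\gamma)$ is also in $Q$. Shift an optimal trajectory for $p$ continuously by amounts from $0$ to $\gamma$. Its cost stays the same until it first meets an anchor. At that moment the cost cannot rise, because sublevel sets are closed, and this would contradict the definition of $c$. So no anchor is met, and $\Psi(p')\le\Psi(p)$. By symmetry equality holds.

Since $\Psi\le c$ on $Q$, it follows that $\Psi$ depends there only on $z-x$. Two adjacent sides of any closed rectangle in $Q$ cover all its values of $z-x$. So this function of $z-x$ has at most $2W$ breakpoints.

It now suffices to add $2W$ diagonal lines for each of the $O(W^4)$ rectangles, and one transversal line through each breakpoint of $\Psi$ on a grid line. □

### 3.3 Ladders

Suppose that a total stock $\lambda$ is shared between two locations. With further step functions $\beta_t$, define

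$$\Psi(\lambda,x,z)=\min\Big\{\sum_{t=0}^T\big(\alpha_t(\pi_t)+\beta_t(\lambda-\pi_t)\big)+\sum_{t=1}^Tg_t(\pi_t-\pi_{t-1})\ \Big|\ \pi_0=x,\ \pi_T=z\Big\}.\tag{4}$$

Let $W\ge2(B+1)+\sum_t(\nu(\alpha_t)+\nu(\beta_t))$. We halve the horizon, as Gusfield (1980) does for parametric shortest paths.

**Proposition 6** *The function (4) has size $W^{O(\log(T+2))}$.*

**Proof.** For fixed $\lambda$, the function has the form (3). By Proposition 5 and Lemma 2, there is an $M=W^{O(1)}$, $M>W$, such that any family of lines describing such a slice has a describing subfamily of at most $M$ lines.

Let $c(T)$ be the least number with the following property. For every function (4) with at most $T$ valleys and the given $W$, the $\lambda$-axis can be cut into at most $c(T)$ open intervals, over each of which $\Psi$ coincides with a function of size at most $M$. Clearly $c(1)=1$.

For $T\ge2$, splitting the sum in the middle gives

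$$\Psi(\lambda,x,z)=\min_y\{\Psi_1(\lambda,x,y)+\Psi_2(\lambda,y,z)\}.$$

Use the cuts of both halves. Over each resulting interval, Lemma 1 describes $\Psi$ by a family $\mathcal A$ of $M^{O(1)}$ planes. Cut the interval again at the endpoints of the projections of the faces of $\mathcal A$.

Let $I$ be one of the new intervals and let $\lambda_0\in I$. Every face of $\mathcal A$ that meets $I\times\mathbb R^2$ also meets the slice $\lambda=\lambda_0$. Choose a subfamily $\mathcal A'$ of at most $M$ planes that describes this slice.

Take two points over $I$ in the same face of $\mathcal A'$, and move each to the slice within its own face of $\mathcal A$. Their values do not change, and they remain in a common face of $\mathcal A'$. So their values are equal, and $\mathcal A'$ describes $\Psi$ over $I$.

Hence $c(T)\le M^{O(1)}c(\lceil T/2\rceil)$. Adding $M+1$ planes for the slice at each cut gives $\sigma(\Psi)\le(2M+1)c(T)$. □

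## 4 The approximation scheme

Fix a tame class of depth $k$. Choose $n$ such that the class omits $K_{2,n}$, $X_n$ and $Y_n^{k+1}$. Circulations split over blocks, so we may assume that $G$ is 2-connected.

### 4.1 Decomposing the graph

Deleting one edge of $G$ leaves a network. By the decomposition into triconnected components (Hopcroft and Tarjan 1973), every network other than a single edge is one of the following:

- a series composition of two networks;
- a parallel composition of two networks;
- a *rigid* composition, obtained from a simple 3-connected *skeleton* $K$ by deleting an edge $st$ and replacing every other edge $e$ by a network $H_e$.

We apply this recursively and call the constituents *children*. A *bundle* is a network with no vertices besides its poles.

Let $\varphi_H(y)$ be the rounded cost of sending $y$ units through $H$. Series composition adds these functions, and parallel composition combines them by $\square$. In particular, the function of a bundle is a valley.

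For a network $H$ of the decomposition we define three numbers:

- $\tau(H)$ is the largest $j$ such that $H$ has a $K_{2,j}$ minor rooted at the side with two vertices;
- $\chi(H)$ is the largest $j$ such that $H$ has an $X_j$ minor rooted at $a_0,b_0$;
- $\kappa(H)$ is the largest $j$ such that $Z^j_n$ is a rooted minor of $H$.

The *rank* $r(H)=\tau(H)+\chi(H)$ is less than $2n$. Also $\kappa(H)\le k$, since the rest of $G$ connects the poles. Two disjoint paths join the poles of $H$ to those of any child, so none of the three numbers is larger for a child than for $H$.

**Lemma 7** *If $H$ is rigid, or is a parallel composition in which neither child is a bundle, then every child has smaller rank than $H$.*

A *ladder* in a skeleton consists of two disjoint paths, its *rails*, and pairwise non-crossing edges between them, its *rungs*. A rail may be a single vertex, and only the ends of the rails may meet other edges of the skeleton. A ladder is a *fan* if all its rungs have a common end. Sweeping from left to right orders the edges of a ladder so that every interval of the order is again a ladder.

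**Proposition 8** *Let $H$ be rigid with skeleton $K$. In polynomial time, the edges of $K-st$ can be partitioned into a bounded number of single edges and ladders, such that $H_e$ is a bundle for every rung $e$, and each ladder is a fan or satisfies $\kappa(H_e)<\kappa(H)$ for all its rail edges.*

Both statements are proved in the appendix.

### 4.2 Description and correctness

The scheme has three steps.

1. Round the costs as in Subsection 2.1.
2. Decompose $G$ as above. At a rigid network, build each ladder of Proposition 8 from left to right, and then unite the pieces one at a time.
3. Apply Proposition 3.

**Theorem 9** *On a tame class of depth $k$, problem (1) has an approximation scheme with running time $(m/\epsilon)^{O(\log^k m)}$ times a polynomial in the input size. For $k=0$ this is an FPTAS.*

**Proof.** All sets formed in Step 2 have a bounded number of terminals. It remains to bound the sizes of their functions.

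Put $\Gamma(r,j)=(mB)^{c_r\log^jm}$, where $2=c_0\le c_1\le\cdots$ are constants chosen below. We show by induction that

$$\nu(\varphi_H)\le|E(H)|\,\Gamma(r(H),\kappa(H)).\tag{5}$$

This holds for a single edge. By Lemma 4 it is preserved by series composition, and by parallel composition with a bundle.

In the other cases write $r=r(H)$ and $j=\kappa(H)$. By Lemma 7, the variations of the children add up to at most $m\Gamma(r-1,j)$. For a parallel composition, Lemma 1 gives $\sigma(\varphi_H)\le\Gamma(r-1,j)^{O(1)}$.

For a rigid composition, consider a ladder of Proposition 8 or an initial part of one. Let $\lambda$ be the total flow that enters at its left end. After $t$ rungs, one rail carries some amount $\pi_t$ and the other carries $\lambda-\pi_t$. The function of the ladder therefore arises from (4) by boundedly many operations of Lemma 1. Here $\alpha_t$ and $\beta_t$ are sums of functions of rail children, and the $g_t$ are the functions of the rungs.

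If the ladder is a fan, we can name the rails so that $\beta_t=0$ for $0<t<T$. The terms $\beta_0(\lambda-x)$ and $\beta_T(\lambda-z)$ can be taken outside the minimum, and Proposition 5 gives size $\Gamma(r-1,j)^{O(1)}$.

Otherwise $j\ge1$, and the rail children have total variation at most $m\Gamma(r-1,j-1)$. Proposition 6 then gives size

$$\Gamma(r-1,j-1)^{O(\log m)}=\Gamma(r-1,j)^{O(1)}.$$

By Lemma 1, a bound of the same form holds for unions of the boundedly many pieces. Since $\nu\le2(B+1)\sigma$, inequality (5) follows if $c_r$ is a large enough multiple of $c_{r-1}$.

As $r<2n$ and $j\le k$, every function in the decomposition has size $(mB)^{O(\log^km)}$. Proposition 3 and $B\le m^2/\epsilon$ complete the proof. □

## 5 Lower bounds

In all instances of this section, each edge has in each direction a capacity and a fixed charge of $0$ or $1$. Every feasible flow then costs at most $m$. An approximation scheme run with $\epsilon=1/(m+1)$ is therefore exact.

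### 5.1 Classes that are not tame

**Proposition 10** *Such instances are NP-hard on the graphs $K_{2,n}$, and also on the graphs $X_n$.*

**Proof.** Take an instance $w_1,\dots,w_n>0$ of Partition with even sum $A$. Give every edge a large capacity and a unit charge in both directions.

The case of $K_{2,n}$ is known. Let two sources supply $A/2$ each to sinks with demands $w_i$. Cost $n$ is attainable exactly when there is a partition.

On $X_n$, put $M_i=3^i(A+1)$ for $i\ge1$, $M_0=-\sum_{i\ge1}M_i$ and $w_0=0$. Give $a_i$ demand $M_i+w_i$ and $b_i$ demand $M_i-w_i$. A partition splits the vertices into two paths of total demand zero, and so gives a flow of cost at most $2n$.

Conversely, a flow of cost at most $2n$ does not connect all $2n+2$ vertices. So some nonempty proper vertex set has total demand zero. If it contains $q_i$ vertices of the $i$-th pair, then $|\sum_{i\ge1}(q_i-q_0)M_i|\le A$. This forces all $q_i$ to be equal, and hence equal to $1$. The set thus determines signs with $\sum_i\pm w_i=0$. □

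### 5.2 Nested ladders

We construct circulation problems whose edge costs are valleys with values $0$, $1$ and $\infty$. Sums are no longer truncated. Each valley has a zero on either side of which it is constant up to the capacity. Subtracting these zeros from the flows gives an instance of (1) of the stated kind.

A network *recognizes* a finite set $S\subset\mathbb Z$ if, for a known constant $C$, sending $\lambda\in\mathbb Z$ units through it costs at least $C$, with equality exactly for $\lambda\in S$.

A path with $2q$ edges recognizes a union of $q$ disjoint intervals. For each interval, one edge charges for being below it and one for being above it, and $C=q-1$.

**Programs.** We use the flow on one rail as a register $x$. A *step* is given by disjoint finite sets $S_0,S_1$, an integer $c$, and a choice of $u=x$ or $u=x-\lambda$. It leaves $x$ unchanged if $u\in S_0$, adds $c$ if $u\in S_1$, and is undefined otherwise. We require this partial map to be strictly increasing. Its inverse is then the step $(S_0,S_1+c,-c)$. A *test* is a step with $S_1=\emptyset$.

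A *program* $P$ is a sequence of steps, and $P^{-1}$ consists of the inverse steps in reverse order. A program is *balanced* if it is a concatenation of programs of the form "$P$, a test, $P^{-1}$".

Let $R$ bound the absolute values of all the $c$ and of all elements of the sets, and let $D\ge8R$. The program *accepts* $\lambda$ if $|\lambda|\le R$ and all its steps are defined when it starts from $x=0$.

**Lemma 11** *Suppose that for each step of a balanced program we have a network that recognizes $S_0\cup(D+S_1)$. Then the accepted set is recognized by a network formed by two rails from $s$ to $t$ and non-crossing rungs. It uses each given network once, on the first rail if $u=x$ and on the second otherwise, and $O(1)$ further edges per step.*

**Proof.** Let the first rail carry $\pi$ and the second $\lambda-\pi$. Capacities enforce $|\lambda|\le R$, $\pi=0$ at both ends, and $|\pi|\le2R$ between steps. A step is built from three parts, in this order:

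1. a rung that changes $\pi$ by an amount in $[0,D]$, at cost $1$ unless the amount is $0$;
2. the given network, oriented so that it carries $\pi$ or $\pi-\lambda$;
3. a rung that changes $\pi$ by an amount in $[c-D,0]$, at cost $1$ unless the amount is $c-D$.

The bounds on $\pi$ force at least one of the two rungs to be paid. Let $C$ be the number of steps plus the constants of the given networks. Every flow costs at least $C$. An accepting run gives a flow of cost $C$: use the amounts $0,0$ if $u\in S_0$, and $D,c-D$ if $u\in S_1$.

Now take a flow of cost $C$. For its value $\lambda$, extend each step $f$ to an increasing bijection $\bar f$ of $\mathbb R$. Use mutually inverse extensions for corresponding steps of $P$ and $P^{-1}$, and the identity for the test between them. The composition of all the extensions is the identity.

Let $x$ and $x'$ be the values of $\pi$ before and after a step. Exactly one rung is paid. If it is the first, then $x'-c\le x$, and $x'-c$ satisfies the condition of $S_1$. If it is the second, then $x$ satisfies the condition of $S_0$, and $x'\le x$. In both cases $x'\le\bar f(x)$, with equality only if $f(x)$ is defined.

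One strict inequality would make the final value negative. The final value is $0$, so the flow is an accepting run. □

Undoing a computation to clear its workspace is the device of Bennett (1973). Here it also shows that every paid rung is used to capacity.

**Sparse sets.** A sequence $w=(w_0,\dots,w_h)$ of positive integers is *$\rho$-sparse* if $w_i\ge\rho w_{i-1}$ for all $i\ge1$. Put

$$S(w)=\Big\{\sum_{i=1}^h\xi_iw_i+e\ \Big|\ \xi\in\{0,1\}^h,\ e\in\mathbb Z,\ |e|\le w_0\Big\}.$$

For an integer $\ell\ge4$ let

$$h_0=\ell,\qquad h_1=\ell^2,\qquad h_k=h_{k-1}\lfloor\ell/\log\ell\rfloor\quad(k\ge2),$$

and let $\rho_0=8$ and $\rho_k=\rho_{k-1}^{\ell+2}$. The recursion in the next proof resembles Carstensen's (1983) construction for parametric shortest paths, but our edge costs are only $0$ and $1$.

**Proposition 12** *Fix $k\ge0$. If $w$ is $\rho_k$-sparse and $h\le h_k$, then $S(w)$ is recognized by a network with $2^{O(\ell)}$ edges, which can be constructed in time $2^{O(\ell)}(\log w_h)^{O(1)}$. The network is a path if $k=0$, and a rooted minor of some $Z^k_n$ otherwise.*

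**Proof.** For $k=0$ the set is a union of at most $2^\ell$ intervals. Let $k\ge1$ and $\rho=\rho_{k-1}$.

Split $\{1,\dots,h\}$ into consecutive *blocks* $1,\dots,q$ of at most $h_{k-1}$ indices, and each block into consecutive *groups* of at most $\ell$ indices, using as few as possible. For a group $I$ with least index $a+1$, put $\theta_I=\rho w_a$ and $t_i=\rho^{i-a+1}w_a$ for $i\in I$. The sequence

$$\theta_I,\ t_{a+1},\dots,t_{a+|I|},\ w_{a+1},\dots,w_h$$

is $\rho$-sparse. In particular,

$$\theta_I+\sum_{i\in I}t_i<w_{a+1}/7.\tag{6}$$

For $i\in I$ we define two steps.

*Read$(i,c)$*, for $|c|\le t_i$, is defined if $\lambda-x$ is within $w_{a+1}/4$ of a sum $\sum_{r\in I}\eta_rw_r$ with $\eta\in\{0,1\}^I$. It adds $\eta_ic$. Distinct sums differ by at least $w_{a+1}$, so the step is strictly increasing.

*Lift$(i)$* has $u=x$, $S_0=S(w')$, $S_1=t_i+S(w')$ and $c=w_i-t_i$. Here $w'$ consists of $\theta_I$, the $t_r$ with $r\in I$ and $r<i$, and the $w_r$ with $r>i$ in the block of $i$. The step moves one bit from weight $t_i$ to weight $w_i$. It passes no other bit in doing so, and is therefore strictly increasing.

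Let $\omega_j$ be the weight just before block $j$, and let $\omega_{q+1}=w_h$. Let $A_{q+1}$ be the empty program, and define $A_j$ as follows.

1. Test $|x|\le2\omega_j$.
2. For each group $I$ of block $j$, in decreasing order:
   - run $A_{j+1}$;
   - run Read$(i,t_i)$ for all $i\in I$;
   - run $A_{j+1}^{-1}$;
   - run Lift$(i)$ for all $i\in I$, in decreasing order.
3. Run $A_{j+1}$.

We prove two claims by downward induction on $j$.

(i) For every $\lambda$, wherever $A_j$ is defined it adds a number $H_j$ that does not depend on $x$. This number is a sum of distinct weights from blocks $j,\dots,q$.

(ii) If $\lambda=\sum_i\xi_iw_i+e$ with $|e|\le w_0$, then $A_j$ is defined whenever $|x|\le2\omega_j$, and $H_j$ is the part of $\sum_i\xi_iw_i$ that lies in these blocks.

Let $x_0$ be the starting value, and consider the treatment of a group $I$. We have $|x_0|\le2\omega_j\le2w_a$. Suppose that the earlier groups have added a sum $J$ of their weights that depends only on $\lambda$.

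During the reads, $x$ equals $x_0+J+H_{j+1}$ plus some of the $t_i$. By (6), any vector $\eta$ that is read satisfies

$$\Big|\lambda-J-H_{j+1}-\sum_{r\in I}\eta_rw_r\Big|<w_{a+1}/2.$$

At most one vector does so, and it depends only on $\lambda$. Next, $A_{j+1}^{-1}$ subtracts $H_{j+1}$, and the lifts replace each $\eta_it_i$ by $\eta_iw_i$. This proves (i).

In the situation of (ii), the part of $\lambda$ below $I$ has absolute value at most $2w_a$. Since $4w_a\le\theta_I$, inequality (6) shows that every read succeeds with $\eta_r=\xi_r$. By sparseness, every value to which $A_{j+1}$ is applied, and every value that $A_{j+1}^{-1}$ should return, has absolute value at most $2\omega_{j+1}$. So these calls are defined, and (ii) follows.

Take $R=2w_h$ and $D=\rho R$. By (i) and (ii), the balanced program

$$A_1,\quad\text{test }|x-\lambda|\le w_0,\quad A_1^{-1}\tag{7}$$

accepts exactly $S(w)$.

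We now supply the networks for Lemma 11. For a test, a read or an inverse read, the required set is a union of at most $2^\ell$ intervals, so a path suffices. For a lift or its inverse, it is $S(w'')$, where $w''$ is $w'$ followed by $D+t_i$ or $D+w_i$. This sequence is $\rho$-sparse and has at most $h_{k-1}$ terms after the first, so induction on $k$ applies. These networks lie on the first rail. The whole network is therefore a rooted minor of some $Z^k_n$.

Finally we count the steps. If $k=1$, then $A_j$ contains three copies of $A_{j+1}^{\pm1}$, and $q\le\ell$. If $k\ge2$, it contains $\ell^{O(1)}$ copies, and $q\le\ell/\log\ell$. In both cases (7) has $2^{O(\ell)}$ steps, each using $2^{O(\ell)}$ edges. □

**Theorem 13** *Assume ETH, and let a minor-closed class contain $Y^k_n$ for all $n$, where $k\ge1$. Then no approximation scheme for (1) on this class runs in time*

$$(N/\epsilon)^{o\left(\log^km/(\log\log m)^{k-1}\right)},$$

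*where $N$ is the input size.*

**Proof.** Take a 3-SAT formula with $h$ variables, and the least $\ell$ with $h_k\ge h$. Then $h=\Theta(\ell^{k+1}/\log^{k-1}\ell)$. Put $w_i=2\rho_k^i$ and begin with program (7). It ensures that $\lambda$ encodes a truth assignment $\xi$.

For an index $i$ in block $j$, let $P_i$ be the initial part of $A_j$ that precedes the reads of the group of $i$. By the proof of (ii), the program "$P_i$, Read$(i,\pm1)$, $P_i^{-1}$" adds $\pm\xi_i$ to any $x$ with $|x|\le2$.

For each clause, run these programs for its literals, with the minus sign for negated literals. If $g$ literals are negated, test $1-g\le x\le3$. Then undo the programs. The complete program is balanced, and it accepts some $\lambda$ exactly when the formula is satisfiable.

Apply Lemma 11 and identify the poles, so that $\lambda$ becomes free. The graph is a minor of some $Y^k_n$, the instance has size $2^{O(\ell)}$, and cost $C$ is attainable exactly when the formula is satisfiable. A scheme with the stated running time would decide this in time $2^{o(\ell^{k+1}/\log^{k-1}\ell)}=2^{o(h)}$. □

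Theorems 9 and 13 and Proposition 10 together give the classification.

**Theorem 14** *Let $\mathcal G$ be a minor-closed class.*

*(a) If $\mathcal G$ is not tame, then (1) has no FPTAS on $\mathcal G$ unless P = NP. It has no scheme that is quasi-polynomial in $N/\epsilon$ unless NP has quasi-polynomial algorithms.*

*(b) If $\mathcal G$ is tame of depth $k$, then there is a scheme with running time $(m/\epsilon)^{O(\log^km)}N^{O(1)}$. If $k\ge1$ and ETH holds, then $k$ cannot be replaced by any smaller real number.*

*In particular, under ETH there is an FPTAS on $\mathcal G$ if and only if $\mathcal G$ omits some $K_{2,n}$, some crossed ladder and some closed ladder.*

## 6 Special cases

The results of this section do not depend on Ding's theorem.

### 6.1 Outerplanar networks and cyclic horizons

Deleting an outer edge from a 2-connected outerplanar graph leaves a network that is built by series compositions and by parallel compositions with bundles. By Lemma 4, all its functions have variation at most $2m(B+1)$. Lot-sizing with a cyclic horizon takes place on a wheel. A wheel is a fan plus one edge, so Proposition 5 applies. Proposition 3 now gives the following.

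**Corollary 15** *Problem (1) has an FPTAS on outerplanar graphs and on wheels.*

### 6.2 Two depots

Consider two depots over $T$ periods, with net demands of either sign. Holding, backlogging, transshipment, the initial stocks and the final stocks all have capacities and monotone costs. If the total initial stock is prescribed, the graph is $Z^1_T$, which is outerplanar. If it is free, the graph is the closed ladder $Y^1_T$, to which Proposition 6 applies.

The instances of Theorem 13 for $k=1$ can be placed on $Y^1_T$ with $T=O(m)$. Deleted edges get capacity zero, and contracted edges get a large capacity and no cost.

**Corollary 16** *With a prescribed total stock, the two-depot problem has an FPTAS. With a free total stock, it has a scheme with running time $(T/\epsilon)^{O(\log T)}N^{O(1)}$, and under ETH none with running time $(N/\epsilon)^{o(\log T)}$.*

More generally, $k$ successive applications of Proposition 6 give the bound of Theorem 9 on the graphs $Y^k_n$. The instances of Theorem 13 fit on these graphs with a polynomial increase in size. So under ETH every power $k\ge1$ of the logarithm is the right one for some family of planar graphs.

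## 7 Concluding remarks

With one free quantity, the variation of a rounded value function does not grow when a monotone-cost decision is added. This explains the FPTAS for lot-sizing, and the argument survives a free initial and final stock. A total stock that is felt in every period is different, because a ladder can read its digits.

For $k\ge2$, a factor $(\log\log m)^{k-1}$ remains between the exponents in Theorems 9 and 13. The degrees of our polynomials depend on the class, and we have not tried to make them small. Our lower bounds take $\epsilon$ of order $1/m$, so they do not exclude polynomial algorithms for fixed $\epsilon$.

## Appendix: The structure of the networks

**Proof of Lemma 7.** A network that is not a bundle contains a path between its poles with an inner vertex. Placing it in parallel with another network raises $\tau$.

Now let $H$ be rigid, and let a child replace the edge $s't'$ of $K$. Choose a shortest cycle through $st$ and $s't'$. Deleting these two edges leaves disjoint induced paths $P$ and $Q$ from $\{s,t\}$ to $\{s',t'\}$. If a component of $K-(P\cup Q)$ has neighbours on both paths, then contraction shows that $\tau(H)$ exceeds the value for the child. Assume that there is no such component.

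Suppose that some component has all its neighbours on one path, say $P$. It has at least three neighbours. Call the open segment of $P$ between the extreme ones its *span*, and take a maximal open segment covered by spans. Its two ends do not form a cut of $K$, and $P$ is induced. So some vertex $v$ inside a span has a neighbour on $Q$. Reroute $P$ through the component with that span. Now $v$ lies in a component with neighbours on both paths, and $\tau$ increases as before.

Finally, suppose that $P$ and $Q$ cover all vertices. Since $K$ is not outerplanar, two edges between $P$ and $Q$ cross. Contract each path to two vertices, keeping the ends of these edges apart. This extends a rooted $X_j$ of the child to a rooted $X_{j+1}$ of $H$. □

The rigid case is close to Lemma 2.8 of Ding (2017). For Proposition 8 we need his structure theorem. Define a *strip* like a ladder, except that each rung may cross at most one other rung. Ding's Corollary 1.6(1) states that the 3-connected graphs without a $K_{2,n}$ minor arise from graphs of bounded order by attaching fans and strips at their corners. His rule for attaching them bounds their number, and each of them is a strip in our sense. We use the following consequence.

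**Theorem 17 (Ding 2017)** *For every $n$ there is a $c$ such that the edges of every simple 3-connected graph without a $K_{2,n}$ minor can be partitioned into at most $c$ single edges and strips.*

**Proof of Proposition 8.** The skeleton $K$ is a minor of $G$, so Theorem 17 applies. We refine its partition in three rounds.

*Crossings.* Let the rungs $pq'$ and $p'q$ cross, with $p$ before $p'$ and $q$ before $q'$. No other rung crosses either of them, so no rung crosses an imagined rung $pq$ or $p'q'$. We can therefore cut the strip at these two places. The part in between consists of the two crossing edges and a ladder without rungs.

The crossing pairs occur one after another along the strip, and $n$ of them would give an $X_n$ minor. So boundedly many cuts leave only ladders and single edges.

*Rungs.* A ladder has fewer than $n$ rungs whose children are not bundles, since otherwise contracting its rails would give a $K_{2,n}$ minor of $G$. Make these rungs, and the edge $st$, pieces of their own. The remaining intervals of the left-to-right order are ladders.

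*Heavy edges.* Let $j=\kappa(H)$, and call a rail edge *heavy* if $\kappa(H_e)=j$. In each ladder, repeatedly remove the shortest initial interval that contains a heavy edge and is not a fan. Each such interval becomes admissible when its last edge is made a separate piece. The remainder at the end is admissible too. It suffices to show that fewer than $4n+12$ intervals are removed.

Suppose not. Each interval contains a heavy edge and two disjoint rungs. We can thus choose $n+3$ heavy edges on one rail from distinct even-numbered intervals, and $n+4$ pairwise disjoint rungs from odd-numbered intervals that alternate with them. Let $M$ be the set of rail vertices strictly between the first and the last chosen rung. Then $s,t\notin M$, and all outside neighbours of $M$ are ends of those two rungs.

Deleting the ends of the second chosen rung leaves $K$ connected. In what remains, a shortest path from the first chosen rung to the last avoids $M$. Add those two rungs to it, obtaining a path $P$ through all four of their ends.

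Take two disjoint paths from $\{s,t\}$ to $P$ that meet $P$ only at their last vertices. They avoid $M$. Delete an edge of $P$ between these last vertices; if $st$ lies on $P$, this edge is $st$. We obtain two disjoint connected sets, each containing one pole and one end of $P$.

Extend one set along a rail to include the second chosen rung, extend the other to include the last but one, and contract both. Between them lie $n$ chosen rungs, alternating with $n+1$ heavy edges on one rail. So $Z^{j+1}_n$ is a rooted minor of $H$, which contradicts $\kappa(H)=j$.

*Finding the partition.* Each piece meets the other edges only within a set $S$ of four vertices. The graph $K-S$ has fewer than $6n$ components, because each component has two neighbours in $S$ and $K_{2,n}$ is excluded. So there are only $O(|V|^4)$ candidate edge sets.

Given the ends of its rails, a ladder is recognized and ordered by peeling it from the left. Remove the current rung if there is one, and then advance along an unfinished rail whose current vertex has only one edge left. The values of $\kappa$ are found by testing for fixed rooted minors, which takes polynomial time (Robertson and Seymour 1995). We can therefore try all collections of boundedly many admissible candidates. □
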